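\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\al}{\alpha}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Termination Proof for Computing Optimal Strategies\\ in a Discrete Search Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Consider a hider who occupies one of $n$ boxes and a searcher who inspects them in turn.
Each inspection of box $i$ lasts $t_i>0$ time units and reveals a hider in that box with probability $\al_i\in(0,1)$.
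The payoff to the hider is the expected time to detection.
Clarkson and Lin gave an algorithm that approximates optimal strategies in this zero-sum game, and proved that it terminates for every positive tolerance.
We give a short proof of their theorem from two estimates on the searcher's best response and the pigeonhole principle.
The proof involves no convergent subsequence and does not assume that the game has a value or optimal strategies.
It also bounds the number of iterations explicitly, although the bound is exponential in $n$.
\end{abstract}

\section{Introduction} \label{sec:intro}

Consider the search game $G$ in which a hider selects one of $n$ boxes and stays there, while a searcher inspects one box after another.
An inspection of box $i$ costs $t_i>0$ time units.
If the hider is in that box, it succeeds with probability $\al_i\in(0,1)$, independently of earlier inspections.
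The searcher pays the hider the expected time to detection.

The game with unit search times goes back to \citet{Bram}.
Against a known mixed hiding strategy, the searcher's best response is given by an index rule of Blackwell, reported in \citet{Matula}; see also \citet{Black}.
The game itself is harder, because the searcher has uncountably many pure strategies and the payoff is unbounded.
\citet{CLG} prove that an optimal search strategy exists for arbitrary search times.
For a survey, see \citet{Lidbetter}.

Developing an idea of \citet{LS}, \citet{CL} approximate optimal strategies by solving a sequence of linear programs, in which the probability of hiding in box $i$ must be at least a small positive number $\delta_i$.
Their algorithm stops when its upper and lower bounds on the value are close and none of these constraints is binding.
Their main theorem says that this always happens.

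Their proof, the only earlier one that we know of, has two parts.
The first shows that no constraint is binding at an optimal hiding strategy.
It relies on the existence and the equalizing property of an optimal search strategy, both from \citet{CLG}, and on the solution by \citet{Norris} of a game with a mobile hider.
The second part shows that a subsequence of the iterates converges to an optimal hiding strategy.

This paper proves the same theorem, for the same algorithm and the same range of the $\delta_i$, without any of these ingredients.
The key observation is that if the searcher follows the index rule against $(p_1,\ldots,p_n)$, then a hider in box $i$ is found in expected time at most $t_i/(\al_i p_i)$.
With this estimate, one transfer of probability between two boxes shows that a binding constraint keeps the two bounds apart.
One chain of four inequalities then shows that the bounds are close whenever an iterate is close to an earlier one, and the pigeonhole principle finishes the proof.

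Several ideas are borrowed.
The second of our two estimates, Lemma~\ref{le:main}(ii), is the calculation in Proposition~8 of \citet{CL}.
\citet{CLG} shift probability to an unused box to show that optimal hiding probabilities are positive.
The algorithm is a cutting plane method in the sense of \citet{Kelley}, and packing arguments for such methods are well known; see \citet{MB}.
We count with a geometric grid, as \citet{PY} do for approximate Pareto sets.

The paper has three further sections.
Section~\ref{sec:prelim} sets up notation and proves the two estimates.
Section~\ref{sec:algorithm} states the algorithm and proves that it terminates, and Section~\ref{sec:conclude} offers closing remarks.
Results of \citet{CL} are numbered as in their arXiv preprint.

\section{Preliminaries} \label{sec:prelim}

We take $n\geq2$, since with one box the algorithm stops in its first iteration.
Write
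\[
w_i\equiv \frac{t_i}{\al_i},\qquad M\equiv\sum_{i=1}^n w_i,\qquad \bp_0\equiv\Big(\frac{w_1}{M},\ldots,\frac{w_n}{M}\Big).
\]
A \emph{hiding strategy} is a probability vector $\bp=(p_1,\ldots,p_n)$, and it is \emph{positive} if every $p_i>0$.
A \emph{search sequence} is an infinite list of boxes $\xi=(b_1,b_2,\ldots)$.
Let $r_i(s)$ be the number of times that box $i$ occurs among $b_1,\ldots,b_{s-1}$.
If the hider is in box $i$, then search $s$ takes place with probability $(1-\al_i)^{r_i(s)}$, so the expected time to detection is
\begin{equation} \label{eq:payoff}
u(i,\xi)=\sum_{s=1}^\infty t_{b_s}(1-\al_i)^{r_i(s)}.
\end{equation}
Write $u(\bp,\xi)\equiv\sum_i p_iu(i,\xi)$, with $0\cdot\infty=0$, and $u(\bp)\equiv\inf_\xi u(\bp,\xi)$.
For a mixture $\theta$ of finitely many search sequences, define $u(i,\theta)$ and $u(\bp,\theta)$ by averaging.

\begin{definition} \label{def:gittins}
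The sequence $\xi$ is a \emph{Gittins search sequence} against $\bp$ if, for every $s$, the box $i=b_s$ maximizes the index
\[
g_i(s)\equiv \frac{p_i(1-\al_i)^{r_i(s)}}{w_i}.
\]
\end{definition}

The algorithm is built on the following classical fact \citep{Matula,Black}.
Appendix~\ref{app} recalls its short proof.

\begin{proposition} \label{prop:blackwell}
If $\xi$ is a Gittins search sequence against a positive $\bp$, then $u(\bp,\xi)=u(\bp)$.
\end{proposition}

\citet{CL} define the constants
\[
c_i\equiv\sum_{j\neq i}\frac{w_j}{(1-\al_j)^{\lfloor M/t_j\rfloor}}
\qquad\text{and}\qquad
\eta_i\equiv\frac{w_i}{w_i+c_i},\qquad i=1,\ldots,n.
\]
Since $w_i+c_i\geq M$, we have $\eta_i\leq p_{0,i}$.
Fix any $\delta_i\in(0,\eta_i)$, for $i=1,\ldots,n$, and let $\Delta^n_+$ be the set of hiding strategies with $p_i\geq\delta_i$ for all $i$.
This set contains $\bp_0$.

We now give the two estimates.

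\begin{lemma} \label{le:main}
Let $\xi$ be a Gittins search sequence against a positive $\bp$, and let $i$ be any box.
\begin{enumerate}[label=(\roman*)]
\item We have $p_i\,u(i,\xi)\leq w_i$. Summing over the boxes gives $u(\bp,\xi)\leq M$.
\item If $p_i<\eta_i$, then $u(i,\xi)>M+t_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A hider who uses $\bp$ is found on search $s$ with probability $t_{b_s}g_{b_s}(s)$.
By \eqref{eq:payoff} and Definition~\ref{def:gittins},
\[
\frac{p_i\,u(i,\xi)}{w_i}=\sum_{s=1}^\infty t_{b_s}\,g_i(s)\leq\sum_{s=1}^\infty t_{b_s}\,g_{b_s}(s)\leq1.
\]

(ii) Suppose that $u(i,\xi)\leq M+t_i$.
Then box $i$ is searched, and its first search, say search $s$, starts no later than time $M$.
Hence $r_j(s)\leq\lfloor M/t_j\rfloor$ for every $j\neq i$, and $g_j(s)\leq g_i(s)=p_i/w_i$ gives
\[
p_j\leq\frac{p_i}{w_i}\cdot\frac{w_j}{(1-\al_j)^{\lfloor M/t_j\rfloor}}.
\]
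Summing over $j\neq i$ yields $1-p_i\leq p_ic_i/w_i$, which says that $p_i\geq\eta_i$.
\end{proof}

\section{Computing Optimal Strategies} \label{sec:algorithm}

The following is Algorithm~10 of \citet{CL}, with its initialization merged into one step.
As in their theorem, all computations are taken to be exact.

\begin{algorithm} \label{alg}
\leavevmode
\begin{enumerate}
\item Choose $\epsilon>0$.
Let $\cD_1$ consist of the Gittins search sequences against $\bp_0$ that break ties according to the $n$ cyclic shifts of $(1,\ldots,n)$.
Set $k=1$.

\item \label{step:lp}
Solve the linear program
\begin{equation} \label{eq:lp}
U_k\equiv\max_{\bp\in\Delta^n_+}\ \min_{\xi\in\cD_k}u(\bp,\xi),
\end{equation}
and let $\bp_k=(p_{k,1},\ldots,p_{k,n})$ be a maximizer.

\item \label{step:response}
Let $\xi_k$ be a Gittins search sequence against $\bp_k$, and set $L_k\equiv u(\bp_k,\xi_k)=u(\bp_k)$.

\item \label{step:test}
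Say that iteration $k$ \emph{passes} if (a) $U_k<(1+\epsilon)L_k$ and (b) $p_{k,i}>\delta_i$ for all $i$.
If it fails, set $\cD_{k+1}=\cD_k\cup\{\xi_k\}$, increase $k$ by one, and return to step~\ref{step:lp}.

\item \label{step:output}
Find a mixture $\theta$ of $\cD_k$ that minimizes $\max_{\bp\in\Delta^n_+}u(\bp,\theta)$, and return $\bp_k$, $\theta$ and $U_k$.
\end{enumerate}
\end{algorithm}

By Lemma~\ref{le:main}(i), every coefficient $u(i,\xi)$ in \eqref{eq:lp} is finite, and $0<L_k\leq M$.
Section~\ref{sec:rationale} outlines the argument, Section~\ref{sec:proof} proves the theorem, and Section~\ref{sec:discuss} deduces the quality of the output.

\subsection{Rationale of the Proof} \label{sec:rationale}

If (b) fails, then some box $i$ receives so little probability that the searcher needs more than $M$ time units on average to find a hider there.
Some other box $j$ then receives more probability than under $\bp_0$, and there the searcher needs at most $M$.
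The hider gains a definite amount by moving probability from $j$ to $i$, so $L_k$ cannot be very close to $U_k$.
It is therefore enough to bring $U_k/L_k$ close to $1$.
This happens as soon as $\bp_k$ is close to an earlier iterate, because the best response to that iterate is already in $\cD_k$.

\subsection{Algorithm~\ref{alg} Terminates} \label{sec:proof}

Define
\[
h\equiv\min_i\frac{\eta_i-\delta_i}{n},\qquad
\gamma\equiv\min\Big\{\epsilon,\ \frac{h\min_i t_i}{M}\Big\},\qquad
\lambda\equiv\sqrt{1+\gamma},\qquad
N\equiv\prod_{i=1}^n\Big(1+\Big\lfloor\log_\lambda\frac1{\delta_i}\Big\rfloor\Big).
\]

\begin{theorem} \label{thm:main}
For every $\epsilon>0$ and all $\delta_i\in(0,\eta_i)$, Algorithm~\ref{alg} terminates within $N+1$ iterations, however ties are broken in steps~\ref{step:lp} and~\ref{step:response}.
Indeed, if it is made to continue after passing iterations as well, then at most $N$ iterations ever fail.
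\end{theorem}

\begin{proof}
We first show that iteration $k$ passes if
\begin{equation} \label{eq:close}
U_k<(1+\gamma)L_k.
\end{equation}
Condition (a) holds because $\gamma\leq\epsilon$.
Suppose that (b) fails, so that $p_{k,i}=\delta_i\leq\eta_i-nh\leq p_{0,i}-nh$ for some $i$.
Since $\bp_k$ and $\bp_0$ both sum to $1$, some box $j\neq i$ has $p_{k,j}\geq p_{0,j}+h$.
Obtain $\bq$ from $\bp_k$ by moving probability $h$ from box $j$ to box $i$.
Then $\delta_i<q_i<\eta_i$ and $q_j\geq p_{0,j}>\delta_j$, so $\bq\in\Delta^n_+$.
Let $\zeta$ be a Gittins search sequence against $\bq$.
Lemma~\ref{le:main} gives $u(i,\zeta)>M+t_i$ and $u(j,\zeta)\leq w_j/q_j\leq M$.
By \eqref{eq:lp} and Proposition~\ref{prop:blackwell},
\[
U_k\geq u(\bq)=u(\bp_k,\zeta)+h\,[u(i,\zeta)-u(j,\zeta)]\geq L_k+ht_i\geq(1+\gamma)L_k,
\]
where the last step uses $ht_i\geq\gamma M\geq\gamma L_k$.
This contradicts \eqref{eq:close}.

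Next, give iteration $k$ the label $\big(\lfloor\log_\lambda(1/p_{k,i})\rfloor\big)_{i=1}^n$.
Since $\delta_i\leq p_{k,i}\leq1$, there are at most $N$ labels.
If iterations $\ell<k$ have the same label, then $\bp_k<\lambda\bp_\ell$ and $\bp_\ell<\lambda\bp_k$ in every coordinate.
Because $\xi_\ell$ belongs to $\cD_k$ and is a best response to $\bp_\ell$, we have
\begin{equation} \label{eq:chain}
U_k\leq u(\bp_k,\xi_\ell)<\lambda\,u(\bp_\ell,\xi_\ell)\leq\lambda\,u(\bp_\ell,\xi_k)<\lambda^2\,u(\bp_k,\xi_k)=(1+\gamma)L_k,
\end{equation}
so iteration $k$ passes.
Thus only the first iteration with each label can fail.
\end{proof}

\subsection{Further Discussion on Algorithm~\ref{alg}} \label{sec:discuss}

\citet{CL} also establish that the output is nearly optimal and that both bounds converge to the value of $G$.
These facts follow from Theorem~\ref{thm:main}, as does the existence of the value.

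\begin{corollary} \label{cor}
The game $G$ has a value $v^*$.
If iteration $k$ passes, then $\bp_k$ guarantees the hider at least $L_k$, the mixture $\theta$ in step~\ref{step:output} has $u(i,\theta)=U_k$ for every box $i$, and
\[
L_k\leq v^*\leq U_k<(1+\epsilon)L_k.
\]
If the algorithm is never stopped, then $L_k\to v^*$ and $U_k\to v^*$.
\end{corollary}

\begin{proof}
Suppose that iteration $k$ passes.
The hider's guarantee is $u(\bp_k)=L_k$.
By linear programming duality, $\max_{\bp\in\Delta^n_+}u(\bp,\theta)=U_k$, and $\bp_k$ attains this maximum because $u(\bp_k,\xi)\geq U_k$ for all $\xi\in\cD_k$.
By (b), a little probability can be moved between any two boxes without leaving $\Delta^n_+$.
Hence the numbers $u(i,\theta)$ are all equal, and so they equal $U_k$.
It follows that
\[
L_k\leq\sup_{\bp}u(\bp)\leq\inf_{\theta'}\max_i u(i,\theta')\leq U_k<(1+\epsilon)L_k\leq L_k+\epsilon M,
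\]
where $\bp$ and $\theta'$ range over all mixed strategies in $G$.
The iterates of the unstopped algorithm do not depend on $\epsilon$.
By Theorem~\ref{thm:main}, for every $\epsilon>0$ the display holds for all but finitely many $k$.
Therefore the supremum and the infimum have a common value $v^*$, and both $L_k$ and $U_k$ tend to it.
\end{proof}

The correspondence with the original proof is as follows.
Lemma~\ref{le:main}(i) takes the place of both Lemma~7 of \citet{CL}, which rests on the mobile-hider game, and their Proposition~9, which bounds the payoffs.
The transfer from box $j$ to box $i$ takes the place of their Propositions~2 and~5 and their Lemma~6, through which their argument depends on the existence of an optimal search strategy.
The chain \eqref{eq:chain} takes the place of the passage to a limit in their Theorem~11.
It needs neither the continuity of $u(\bp)$ nor a uniform bound on the payoffs, since it compares hiding strategies by ratios.

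\section{Conclusion} \label{sec:conclude}

Termination of the algorithm of \citet{CL} can be read off from the index rule, with no appeal to the theory of optimal strategies in $G$.
The particular choice of $\cD_1$ plays no role, and any nonempty finite set of search sequences with finite payoffs would serve.

The bound $N$ is exponential in $n$, and it also grows with $1/h$, which can be very large.
It therefore does not explain the small iteration counts that \citet{CL} observe in their experiments.
We have not addressed whether the algorithm admits a polynomial bound.

\appendix

\section{Optimality of Gittins Search Sequences} \label{app}

We prove Proposition~\ref{prop:blackwell} by the usual pairwise comparison behind the scheduling rule of \citet{Smith}.
Let $\bp$ be positive.
By \eqref{eq:payoff}, a sequence $\xi$ with $u(\bp,\xi)<\infty$ searches every box infinitely often.
It is thus an ordering of all the pairs $a=(i,r)$ with $r\geq0$, where $a$ stands for the $(r+1)$st search of box $i$.
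This search has duration $t_a\equiv t_i$ and index $g_a\equiv p_i(1-\al_i)^r/w_i$, and it finds the hider with probability $t_ag_a$.
Hence
\[
u(\bp,\xi)=\sum_a t_ag_a\Big(t_a+\sum_{a'\text{ before }a}t_{a'}\Big)
\geq\sum_a t_a^2g_a+\sum_{\{a,a'\}}t_at_{a'}\min\{g_a,g_{a'}\},
\]
where the last sum runs over unordered pairs of distinct searches.
The right-hand side does not depend on $\xi$.
A Gittins search sequence has finite payoff by Lemma~\ref{le:main}(i), whose proof does not use Proposition~\ref{prop:blackwell}.
It also makes its searches in nonincreasing order of index, because $\max_i g_i(s)$ is nonincreasing in $s$.
It therefore attains equality, and so minimizes $u(\bp,\cdot)$. \qed

\end{document}
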